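\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\mathrm{conv}}

\title{Attribute-Wise Apportionment without Full Supply}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of a committee of $k$ members that should represent an electorate on several attributes. If there are enough candidates with every combination of attribute values, then the seats can be apportioned on each attribute separately. We ask for which sets of available combinations this remains true. We assume that voters use only available combinations, that each such combination has $k$ candidates, and that ties may be broken freely.
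For the d'Hondt and Hamilton methods we answer the question for every $k$ and for arbitrary finite domains. In particular, the d'Hondt method works for all $k$ exactly when the set is quasi-median and its graph of incompatible values is perfect.
For binary attributes we treat all symmetric, monotone and exact methods. The sets on which such a method works for all $k\ge2$ form one of only three classes: the perfect sets (as for d'Hondt), the sets with the max-flow min-cut property (as for Adams), or the intersection of the two (as for Hamilton and all other exact divisor methods).
Finally, the sizes $k$ for which the d'Hondt method works can be found in polynomial time, and for these sizes so can an optimal committee of Lang and Skowron's multi-attribute d'Hondt rule.
\end{abstract}

\section{Introduction}

We begin with an example. A town has three projects for one plot of land, and every voter and every candidate supports at most one of them. The town wants a committee of two members that reflects public opinion on each project. It treats each project as a yes/no attribute, and divides the two seats between ``yes'' and ``no'' by a method of apportionment:

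\begin{center}
\begin{tabular}{c|ccc}
Project & Support & ``Yes'' seats (Hamilton) & ``Yes'' seats (d'Hondt)\\ \hline
Pool & 40\% & 1 & 1\\
Library & 30\% & 1 & 0\\
Stadium & 30\% & 1 & 0
\end{tabular}
\end{center}

No committee matches the Hamilton column, since two members support at most two projects. The d'Hondt column is matched by a supporter of the pool together with a candidate who opposes everything. In fact, with these three projects the d'Hondt method succeeds for every electorate and every committee size.

Now suppose that five projects lie around a lake, and that neighbouring projects exclude each other. Let each of the five compatible pairs be supported by a fifth of the voters. Every project has 40\% support, so the d'Hondt method gives it one of the two seats. But two members support at most four projects. With a single seat neither example can fail, whatever the electorate, because majority voting is consistent in both.

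These are instances of multi-attribute proportional representation, introduced by Lang and Skowron~\cite{LS}. They extend the Hamilton and d'Hondt methods to several attributes by optimising a sum of scores. They show that the two rules reduce to separate apportionments under \emph{full supply}, that is, when every combination of values has $k$ candidates. Without full supply, the rules lose basic axiomatic properties and are {\sf NP}-hard. Full supply fails as soon as the attributes are logically related, but in that case the voters obey the same relations as the candidates. This leads to our question:

\begin{quote}
\emph{Which combinations of values may be missing, among voters and candidates alike, if apportioning each attribute separately is always to describe a committee that exists?}
\end{quote}

We call the set of available combinations an \emph{agenda}. We assume $k$ candidates for each of them, and call the agenda \emph{safe} if for every electorate the separate apportionments, with some breaking of ties, are realised by a committee. For one seat and binary attributes this is the consistency of issue-wise majority voting, which holds exactly on median spaces~\cite{NP}. To our knowledge the question has not been raised for $k\ge2$.

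The answer involves the \emph{conflict graph}, which joins two values when they never occur together. We prove that an agenda is safe for the d'Hondt method with $k\ge2$ seats if and only if it is quasi-median (the analogue of a median space for non-binary attributes), its conflict graph has no odd hole, and every odd antihole in that graph has more than $2k+1$ vertices. Safety for all $k$ therefore corresponds to perfect graphs. For the Hamilton method with $k\ge2$, the agenda must be quasi-median and the graph must be bipartite, except for components formed by copies of a single attribute.

We then ask whether some other method could do better. For binary attributes we consider every method that is symmetric, monotone and exact, and we require safety for all $k\ge2$. There is a continuum of such methods, yet only three classes of safe agendas occur. The d'Hondt method gives the perfect agendas, and the Adams method gives the agendas with the max-flow min-cut property. Every other such method gives one of these two classes or their intersection. Thus the two extreme divisor methods correspond to the two classical min-max properties of packing and covering, and between them they handle every agenda that any such method can handle.

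Section~\ref{sec:prelim} recalls the background and Section~\ref{sec:model} sets up the model. Section~\ref{sec:two} treats the d'Hondt and Hamilton methods, Section~\ref{sec:tri} proves the trichotomy, and Section~\ref{sec:comp} gives algorithms. Earlier work is discussed in Section~\ref{sec:related} and our assumptions in Section~\ref{sec:discussion}. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries: Apportionment and Perfect Graphs}\label{sec:prelim}

For a vector $x$ and a set $S$ of coordinates we write $x(S)=\sum_{v\in S}x_v$. A method of apportionment receives vote shares $\pi_v$ with sum $1$ and returns numbers of seats $n_v$ with sum $k$. In case of a tie it returns all tied allocations. We refer to Balinski and Young~\cite{BY} for background.

\subsection{The Hamilton and d'Hondt Methods}

The \emph{Hamilton method} gives party $v$ first $\lfloor k\pi_v\rfloor$ seats, and hands the other seats to the parties with the largest remainders. The \emph{d'Hondt method} hands the seats to the $k$ largest quotients $\pi_v/j$, where $j\ge1$. Equivalently, there is a \emph{multiplier} $\lambda>0$ with $n_v\le\lambda\pi_v\le n_v+1$ for all $v$. If there is no tie, we can choose it so that $n_v=\lfloor\lambda\pi_v\rfloor$ for all $v$. For every d'Hondt allocation and every integer $w$,
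\begin{equation}\label{eq:droop}
w<(k+1)\pi_v\quad\Longrightarrow\quad n_v\ge w .
\end{equation}
Indeed, otherwise $\lambda\pi_v\le n_v+1<(k+1)\pi_v$. Then $\lambda<k+1$, and the other parties receive at most $(k+1)(1-\pi_v)<k-n_v$ seats in total.

\subsection{Methods for Two Parties}

With two parties, a monotone method is determined by the vote shares at which a party wins its successive seats.

\begin{definition}\label{def:method}
A \emph{two-party method} specifies, for each $k\ge2$, thresholds $0=\theta_0\le\theta_1\le\dots\le\theta_k\le\theta_{k+1}=1$ that satisfy
\begin{description}
\item[Symmetry.] $\theta_j+\theta_{k+1-j}=1$ for all $j$.
\item[Exactness.] $\theta_j<j/k<\theta_{j+1}$ for $1\le j\le k-1$.
\end{description}
A share $x\in(0,1)$ may receive $j$ seats if and only if $\theta_j\le x\le\theta_{j+1}$. The shares $0$ and $1$ receive $0$ and $k$ seats.
\end{definition}

Exactness says that a share of $j/k$ receives exactly $j$ seats. We call a share $x$ \emph{regular} if its number of seats is unique, and we denote this number by $f(x)$, leaving $k$ implicit. Note that $f(x)+f(1-x)=k$.

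An exact divisor method has divisors $d_j$ that can be scaled so that $j-1\le d_j\le j$, and its thresholds are $\theta_j=d_j/(d_j+d_{k+1-j})$. The extremes are the d'Hondt method ($d_j=j$) and the \emph{Adams method} ($d_j=j-1$). With two parties, the Hamilton method coincides with the Sainte-Lagu\"e method ($d_j=j-\frac12$).

\begin{definition}
A two-party method is \emph{superadditive} if $f(x)+f(y)+f(z)\le k$ for every $k\ge2$ and all positive regular shares with $x+y+z=1$. It is \emph{subadditive} if this sum is always at least $k$.
\end{definition}

The two conditions can be written as $f(x)+f(y)\le f(x+y)$ and $f(x)+f(y)\ge f(x+y)$. Since $f$ is locally constant at regular shares in $(0,1)$, it suffices to test rational shares. The next proposition is a two-party variant of Balinski and Young's results on coalitions and schisms~\cite{BY}. It is proved in the appendix, together with two auxiliary lemmas.

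\begin{proposition}\label{prop:additive}
No two-party method is both superadditive and subadditive. Among exact divisor methods, the d'Hondt method is the unique superadditive one and the Adams method is the unique subadditive one.
\end{proposition}

\subsection{Perfect Graphs}

A graph is \emph{perfect} if in each induced subgraph the chromatic number equals the clique number. An \emph{odd hole} is an induced cycle of odd length at least five. An \emph{odd antihole} is an induced subgraph whose complement is such a cycle. We use the following results.
\begin{description}
\item[(P1)] A graph is perfect if and only if it has no odd hole and no odd antihole (the strong perfect graph theorem~\cite{CRST}).
\item[(P2)] If a perfect graph has nonnegative integer weights $n_v$ with $n(Q)\le k$ for every clique $Q$, then there are $k$ stable sets that cover each vertex $v$ exactly $n_v$ times~\cite{Lovasz}. They can be found in polynomial time~\cite{GLS}.
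\item[(P3)] In polynomial time one can decide whether a graph has an odd hole and, if so, find the length of a shortest one~\cite{CSS}.
\end{description}

\section{The Model with Missing Types}\label{sec:model}

In this section we define safety, relate it to the rules of Lang and Skowron, and introduce the classes of agendas that appear in our results.

\subsection{Agendas and Safety}

There are $p$ attributes with pairwise disjoint finite domains $D_1,\dots,D_p$, each of size at least two. Let $V$ be their union. A \emph{type} is a subset of $V$ with exactly one value from each domain; we identify it with its $0/1$ vector. An \emph{agenda} is a set $T$ of types in which every value occurs. This costs no generality, as unused values and constant attributes can be deleted. The agenda is \emph{binary} if all domains have size two. In that case $\bar v$ is the value opposite to $v$.

An \emph{electorate} is a nonempty finite multiset of members of $T$, or equivalently a rational probability distribution on $T$. Its \emph{target} $\pi$ lists the share of voters having each value. The targets are thus the rational points of $P=\conv(T)$.

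The database has at least $k$ candidates of each type in $T$, and no others. So a \emph{committee} is a multiset of $k$ members of $T$. A \emph{seat vector} is a vector $n\in\Z_{\ge0}^V$ with $n(D_i)=k$ for all $i$. It is \emph{realisable} if it is the sum of the members of a committee. It is an \emph{outcome} of a method $M$ if its restriction to each $D_i$ is an allocation that $M$ returns for the shares $(\pi_v)_{v\in D_i}$.

\begin{definition}
An agenda is \emph{$M$-safe for $k$} if every electorate has a realisable outcome of $M$ with $k$ seats.
\end{definition}

An electorate is \emph{tie-free} if it has only one outcome. The following lemma holds for the Hamilton method, the d'Hondt method and, on binary agendas, every two-party method.

\begin{lemma}\label{lem:ties}
If the outcome of every tie-free electorate is realisable, then the agenda is safe.
\end{lemma}

The multi-attribute Hamilton rule of~\cite{LS} selects a committee minimising $\sum_v|n_v-k\pi_v|$. The multi-attribute d'Hondt rule selects one maximising $\sum_v\pi_v(1+\frac12+\dots+\frac1{n_v})$. Safety says precisely that the conclusion which Lang and Skowron draw from full supply~\cite[Propositions 3 and 6]{LS} still holds.

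\begin{proposition}\label{prop:rules}
Let $M$ be the Hamilton or the d'Hondt method. An agenda is $M$-safe for $k$ if and only if, for every electorate, the optimal committees of the corresponding multi-attribute rule are exactly those that realise an outcome of $M$.
\end{proposition}

\begin{proof}
The objective is a sum over attributes, and each summand is optimised exactly by the allocations of $M$~\cite[Propositions 2 and 5]{LS}. If one committee optimises all summands, then the optimal committees are those that do so. The converse holds because an optimal committee exists.
\end{proof}

\subsection{Classes of Agendas}

Two distinct values are \emph{compatible} if some type in $T$ contains both. Otherwise they \emph{conflict}. The \emph{conflict graph} $G$ has vertex set $V$ and joins conflicting values. Each domain is a clique of $G$, and each type in $T$ is a stable set.

\begin{definition}
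An agenda is \emph{quasi-median} if it satisfies the following conditions.
\begin{description}
\item[(Q1)] Every stable set of $G$ is contained in a type of $T$.
\item[(Q2)] Every value $v\notin D_i$ is compatible with exactly one value of $D_i$ or with all of them.
\end{description}
It is \emph{perfect} if it is quasi-median and $G$ is a perfect graph.
\end{definition}

For binary agendas (Q2) always holds, and (Q1) defines median spaces.

\begin{example}\label{ex:graph}
Let $\Gamma$ be a graph whose vertices are projects. Take a yes/no attribute for each project, and let $T$ consist of the types that approve a stable set of $\Gamma$. This agenda is quasi-median, and $G$ is $\Gamma$ with a pendant ``no'' vertex attached to each vertex. Hence $G$ and $\Gamma$ have the same odd holes and antiholes. The two examples of the introduction come from a triangle and a five-cycle. If the projects are events that compete for one hall, then $\Gamma$ is an interval graph and the agenda is perfect. \qed
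\end{example}

The other two classes consist of binary agendas. A \emph{clause} is a set of values that meets every type in $T$.

\begin{definition}
A binary agenda is \emph{Mengerian} (has the \emph{max-flow min-cut property}) if for all $k\ge1$ and $w\in\Z_{\ge0}^V$ such that $w(S)\ge k$ for every clause $S$, some committee of size $k$ has sum at most $w$. It is \emph{implicational} if the values of each attribute can be named ``yes'' and ``no'' so that $T$ is the set of all types obeying a list of constraints ``yes on $i$ implies yes on $j$''.
\end{definition}

\begin{lemma}\label{lem:menger}
A binary agenda is Mengerian if and only if, for all $k\ge1$, every seat vector with $n(S)\ge k$ for all clauses $S$ is realisable.
\end{lemma}

\begin{example}
Describe the rankings of three alternatives by the attributes $a\succ b$, $b\succ c$ and $c\succ a$. The agenda contains all types except ``all yes'' and ``all no''. It violates (Q1), which is the Condorcet paradox. Yet it is Mengerian. The clauses force the total number of ``yes'' seats to lie between $k$ and $2k$. If we deal these seats cyclically to the $k$ members, one attribute after another, then each member receives one or two of them, on different attributes. \qed
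\end{example}

\section{Safe Agendas for the d'Hondt and Hamilton Methods}\label{sec:two}

In this section the domains are arbitrary and $k$ is fixed. We start with a condition that both methods need.

\subsection{A Common Necessary Condition}

For types $s,t,t'$, let $\langle s,t,t'\rangle$ be the type that follows $t$ on the attributes where $t$ and $t'$ agree, and follows $s$ elsewhere.

\begin{lemma}\label{lem:qm}
If $T$ is d'Hondt-safe or Hamilton-safe for some $k\ge1$, then $T$ is closed under $\langle\cdot,\cdot,\cdot\rangle$. Every agenda closed under this operation is quasi-median.
\end{lemma}

\begin{proof}
Let $s,t,t'\in T$, and let $B$ be the set of attributes on which $t$ and $t'$ agree with each other but not with $s$. We show that $\langle s,t,t'\rangle\in T$ by induction on $|B|$. If $B$ is empty, this type is $s$.

Otherwise, give $s,t,t'$ the numbers of voters $(3k,2,2)$ for the d'Hondt method, or $(10k-6,3,3)$ for the Hamilton method. In both cases one small group wins no seat, while the two small groups together win a seat against the large group. So outside $B$ all seats go to the value of $s$. On each attribute in $B$ all seats go to the values of $s$ and $t$, and the latter gets at least one. A committee realising the outcome therefore has a member $\hat s\in T$ that is obtained from $s$ by switching to $t$ on a nonempty subset of $B$. We have $\langle\hat s,t,t'\rangle=\langle s,t,t'\rangle$, and the induction hypothesis applies to $\hat s,t,t'$.

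The second claim is known in constraint satisfaction~\cite{CCJ,JCC}; we include the argument. If (Q1) fails, take a minimal stable set $S$ contained in no type of $T$. Then $|S|\ge3$. Choose $s,t,t'\in T$ that contain all of $S$ but one element, a different one in each case. The type $\langle s,t,t'\rangle$ contains every value lying in two of $s,t,t'$. So it contains $S$, a contradiction.

For (Q2), let $v$ be compatible with distinct $a,b\in D_i$, and let $c\in D_i$. Choose types in $T$ with $c\in s$, $\{v,a\}\subseteq t$ and $\{v,b\}\subseteq t'$. Then $\langle s,t,t'\rangle$ contains $v$ and $c$.
\end{proof}

\subsection{The d'Hondt Method}

Different attributes have different multipliers, so it is not obvious that their allocations fit together even on a clique. Condition (Q2) ensures that they do.

\begin{lemma}\label{lem:clique}
If $T$ satisfies (Q2), then the d'Hondt outcome $n$ of a tie-free electorate satisfies $n(Q)\le k$ for every clique $Q$ of $G$.
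\end{lemma}

\begin{proof}
Choose multipliers with $n_v=\lfloor\lambda_i\pi_v\rfloor$ for $v\in D_i$. Among the attributes whose domain meets $Q$, let $i$ have the largest multiplier. Each $v\in Q$ determines a value $\phi(v)\in D_i$, in the sense that every type of $T$ containing $v$ contains $\phi(v)$. For $v\in D_i$ this is clear. Any other $v\in Q$ conflicts with a member of $Q\cap D_i$, so (Q2) applies.

For $a\in D_i$ let $Q_a=\{v\in Q:\phi(v)=a\}$. A voter has at most one value from $Q_a$, and has one only if she has $a$. Therefore
\[
n(Q_a)\le\lambda_i\pi(Q_a)\le\lambda_i\pi_a .
\]
Since $n(Q_a)$ is an integer, $n(Q_a)\le n_a$. Summing over $a\in D_i$ gives $n(Q)\le k$.
\end{proof}

\begin{theorem}\label{thm:dhondt}
An agenda is d'Hondt-safe for $k=1$ if and only if it is quasi-median. It is d'Hondt-safe for a given $k\ge2$ if and only if
\begin{enumerate}
\item it is quasi-median,
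\item $G$ has no odd hole, and
\item every odd antihole of $G$ has more than $2k+1$ vertices.
\end{enumerate}
In particular, it is d'Hondt-safe for all $k$ (equivalently, for all $k\ge2$) if and only if it is perfect.
\end{theorem}

\begin{proof}
We first prove sufficiency. By Lemma~\ref{lem:ties} it is enough to consider the outcome $n$ of a tie-free electorate. Let $G_n$ be the subgraph of $G$ induced by the values with $n_v>0$. By Lemma~\ref{lem:clique}, its cliques have at most $k$ vertices. If $k=1$, then $G_n$ has no edges and is perfect. Let $k\ge2$. An odd antihole on $2j+1$ vertices has a clique of size $j$, so every odd antihole in $G_n$ has at most $2k+1$ vertices. Thus $G_n$ has no odd hole and no odd antihole, and it is perfect by (P1).

By Lemma~\ref{lem:clique} and (P2), $n$ is a sum of $k$ stable sets. Each $D_i$ is a clique with $n(D_i)=k$, so each of these sets has exactly one value from each domain. By (Q1) they belong to $T$, and $n$ is realisable.

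We turn to necessity. A safe agenda is quasi-median by Lemma~\ref{lem:qm}. Let $k\ge2$, and suppose that a set $W$ of $2j+1$ values induces an odd hole, or an odd antihole with $j\le k$. Put $(\alpha,\omega)=(j,2)$ in the first case and $(\alpha,\omega)=(2,j)$ in the second. Then $\alpha\ge2$ is the size of a largest stable set in $W$, $\omega\le k$, and $|W|=\alpha\omega+1$.

Let $S\subseteq W$ be a stable set of size $\alpha$. Its $|W|$ cyclic shifts are stable and cover each vertex of $W$ exactly $\alpha$ times. Using (Q1), extend each shift to a type of $T$; this type has no further value in $W$. Take one voter for each shift, and $\alpha(k-\omega)$ more voters for $S$. There are $\alpha k+1$ voters. A value $v\in W$ has $\alpha w_v$ votes, where $w_v=1+k-\omega$ for $v\in S$ and $w_v=1$ otherwise. Since $\alpha\ge2$,
\[
(k+1)\pi_v=\frac{\alpha k+\alpha}{\alpha k+1}\,w_v>w_v .
\]
By \eqref{eq:droop}, every outcome has $n(W)\ge w(W)=\alpha k+1$. But a committee member has at most $\alpha$ values in $W$, so no outcome is realisable.

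The last claim follows from (P1).
\end{proof}

The use of (P1) cannot be avoided, because Theorem~\ref{thm:dhondt} implies it. To see this, let $\Gamma$ be a minimally imperfect graph with $m$ vertices and clique number $\omega$. Then $\omega\ge2$ and $m\ge\omega+2$. In the agenda of Example~\ref{ex:graph}, colour each graph $\Gamma-v$ with $\omega$ colours, and take the $m\omega$ colour classes as voters. Every project has share $\frac{m-1}{m\omega}>\frac1{\omega+1}$, so it wins a seat when $k=\omega$. A realising committee would colour $\Gamma$ with $\omega$ colours. Hence the agenda is unsafe, and the theorem yields an odd hole or antihole in $\Gamma$.

\subsection{The Hamilton Method}

For $k=1$ the Hamilton and d'Hondt methods coincide. For $k\ge2$ the Hamilton method has fewer safe agendas, and they do not depend on $k$. Call two attributes \emph{copies} of each other if they induce the same partition of $T$, that is, if compatibility is a bijection between their domains.

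\begin{theorem}\label{thm:hamilton}
Let $k\ge2$. An agenda is Hamilton-safe for $k$ if and only if it is quasi-median and each connected component of $G$ is bipartite or consists of the values of one attribute and its copies.
\end{theorem}

\begin{proof}
Assume the conditions, and let $n$ be the outcome of a tie-free electorate. Each component is bipartite or complete multipartite, so $G$ is perfect. As in the previous proof, it suffices to show that $n(Q)\le k$ for all cliques $Q$. A bipartite component involves only binary attributes, on which $n_v<k\pi_v+\frac12$. Each of its edges $uv$ has $\pi_u+\pi_v\le1$, and so $n_u+n_v<k+1$. In a component formed by copies, corresponding values have equal shares and hence equal numbers of seats. A clique contains at most one value from each class of corresponding values, so again $n(Q)\le k$.

Conversely, let $T$ be safe. It is quasi-median by Lemma~\ref{lem:qm}. In both steps below we use three types $s,t,t'$ with $10k-14$, $7$ and $7$ voters. Their quotas are $k-1.4$, $0.7$ and $0.7$.

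First, let $|D_i|\ge3$. Suppose that $a'\in D_i$ conflicts with $v\in D_j$, where $j\ne i$ is not a copy of $i$. By (Q2), $v$ is compatible with a unique $a\in D_i$, and $a'$ with a unique $b\in D_j$. As compatibility is not a bijection, some value of one domain is compatible with all values of the other. This value must be $a$ or $b$. If it is $a$, then $b$ is compatible with both $a$ and $a'$. So in either case $b$ is compatible with all of $D_i$. Pick $a''\in D_i\setminus\{a,a'\}$ and types $s\supseteq\{a,v\}$, $t\supseteq\{a',b\}$, $t'\supseteq\{a'',b\}$ in $T$. Then $a$ receives $k-2$ seats and $v$ receives $k-1$, although every candidate with $v$ has $a$. This contradiction shows that a component containing a non-binary attribute contains only its copies.

Second, suppose that a component has only binary attributes and is not bipartite. It contains an induced cycle $v_1,\dots,v_{2j+1}$ with $j\ge1$. Let $E=\{v_4,v_6,\dots,v_{2j}\}$ and $O=\{v_3,v_5,\dots,v_{2j+1}\}$. The sets $E\cup\{v_1\}$, $E\cup\{v_2\}$ and $O$ are maximum stable sets of the cycle. Extend them to $s$, $t$ and $t'$ by (Q1). Each of the $j$ values in $E\cup\{v_1\}$ receives $k-1$ seats, and each of the $j+1$ values in $O\cup\{v_2\}$ receives one. The total is $jk+1$, but a committee member has at most $j$ values on the cycle. This is again a contradiction.
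\end{proof}

\section{A Trichotomy for Binary Attributes}\label{sec:tri}

We now restrict attention to binary agendas and allow any method of Definition~\ref{def:method}.

\begin{theorem}\label{thm:tri}
Let $M$ be a two-party method. The binary agendas that are $M$-safe for all $k\ge2$ are exactly
\begin{enumerate}
\item the perfect ones, if $M$ is superadditive;
\item the Mengerian ones, if $M$ is subadditive;
\item the implicational ones, if $M$ is neither.
\end{enumerate}
Moreover, a binary agenda is implicational if and only if it is both perfect and Mengerian.
\end{theorem}

By Proposition~\ref{prop:additive}, the d'Hondt method falls under the first case and the Adams method under the second. All other exact divisor methods, and the Hamilton method, fall under the third.

The main step is to show that safety allows only two kinds of facets in the polyhedron $P^+=P+\R^V_{\ge0}$. We know little about each single threshold, but symmetry fixes their average. The proof exploits this by moving the electorate along a facet.

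\begin{lemma}\label{lem:facets}
Let a binary agenda be $M$-safe for all $k\ge2$. Then $P^+$ is described by $x\ge0$ and by inequalities of the forms $x(S)\ge1$ and $x(S)\ge|S|-1$. If $M$ is not superadditive, the first form suffices. If $M$ is not subadditive, the second form suffices.
\end{lemma}

\begin{proof}
The polyhedron $P^+$ is full-dimensional and closed upwards. So each facet has an inequality $a\cdot x\ge b$ whose coefficients $a_v$ are nonnegative integers with greatest common divisor $1$. Inequalities with $b\le0$ follow from $x\ge0$, so let $b>0$. Let $S=\{v:a_v>0\}$. Every value is missed by some type in $T$, so $|S|\ge2$.

Let $T_0=\{t\in T:a\cdot t=b\}$. The facet is the sum of $\conv(T_0)$ and the cone spanned by the unit vectors outside $S$. Hence the projection $F$ of $\conv(T_0)$ to $\R^S$ has dimension $|S|-1$, and it affinely spans the hyperplane $a\cdot x=b$. In particular, no coordinate is constant on $F$. From now on all vectors are restricted to $S$. Every rational point of $F$ comes from an electorate, and every realisable seat vector satisfies $a\cdot n\ge kb$.

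\medskip\noindent\emph{Step 1: if two vertices $s,t$ of $F$ differ on the set $\Delta\subseteq S$, then $a(\Delta)\le2$.}

Take a rational point $c$ in the relative interior of $F$, so that $0<c_v<1$ for all $v$. Take $e\in\Z^S$ with $a\cdot e=-1$. Choose an integer $L$ for which $g=Lc+e$ is integral, and so large that $1\le g_v\le L-1$ for all $v$ and
\begin{equation}\label{eq:deep}
(g+\xi)/L\in F\qquad\text{for all }\xi\in[0,1]^S\text{ with }a\cdot\xi=1 .
\end{equation}
For $k>L$ and $r=0,\dots,k-L$, define
\[
n^r=g+rs+(k-L-r)t .
\]
Then $1\le n^r_v\le k-1$ and $a\cdot n^r=kb-1$. Thus no realisable seat vector agrees with $n^r$ on $S$.

For $0\le j\le k-1$ let $h(j)=k\theta_{j+1}-j$. Exactness gives $0\le h(j)\le1$, and $h(j)>0$ for $j\ge1$. Symmetry gives $h(j)+h(k-1-j)=1$, so $\sum_j h(j)=k/2$. We claim that for every $r$,
\begin{equation}\label{eq:slack}
\sum_{v\in S}a_v\,h(n^r_v)\le1 .
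\end{equation}
Suppose that the sum equals $\eta>1$. Put $\xi_v=h(n^r_v)/\eta$ and $x=(n^r+\xi)/k$. The point $x$ is a convex combination of $(g+\xi)/L$, $s$ and $t$, so $x\in F$ by \eqref{eq:deep}. Moreover,
\[
\theta_{n^r_v}<n^r_v/k<x_v<\theta_{n^r_v+1}\qquad\text{for all }v\in S .
\]
These strict inequalities also hold at a nearby rational point of $F$. All outcomes of the corresponding electorate agree with $n^r$ on $S$, contrary to safety. This proves \eqref{eq:slack}.

For $v\in\Delta$, the numbers $n^r_v$ are $k-L+1$ distinct elements of $\{0,\dots,k-1\}$. Hence $\sum_r h(n^r_v)\ge k/2-L$. Summing \eqref{eq:slack} over $r$ gives $a(\Delta)(k/2-L)\le k$. Since $L$ does not depend on $k$, we get $a(\Delta)\le2$ by letting $k$ tend to infinity.

\medskip\noindent\emph{Step 2: the inequality is $x(S)\ge1$ or $x(S)\ge|S|-1$.}

View the vertices of $F$ as subsets of $S$. They all have $a$-weight $b$, so Step~1 gives $a(s\setminus t)=a(t\setminus s)=1$ for distinct vertices $s,t$. As no coordinate is constant, $a_v=1$ for all $v\in S$. So the vertices are $b$-element sets, and any two differ by one exchange.

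Fix two of them, $K\cup\{u\}$ and $K\cup\{v\}$. Any other vertex either contains $K$ or is contained in $K\cup\{u,v\}$. Two further vertices of different kinds would differ in four elements. So either all vertices contain $K$, or all are contained in $K\cup\{u,v\}$. Since no coordinate is constant, the first case gives $K=\emptyset$ and $b=1$, and the second gives $S=K\cup\{u,v\}$ and $b=|S|-1$. In either case $S$ has exactly $|S|$ subsets of size $b$. All of them are vertices of $F$, because $\dim F=|S|-1$.

\medskip\noindent\emph{Step 3: the role of the method.}

For $|S|=2$ the two forms coincide. Let $|S|\ge3$, and let $x,y,z$ be positive regular rational shares with sum $1$. If $b=1$, then $(x,y,z,0,\dots,0)\in F$, and safety gives $f(x)+f(y)+f(z)\ge k$. So $M$ is subadditive. If $b=|S|-1$, then $(1-x,1-y,1-z,1,\dots,1)\in F$, and safety gives $k|S|-f(x)-f(y)-f(z)\ge k(|S|-1)$. So $M$ is superadditive.
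\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
\emph{Sufficiency.} By Lemma~\ref{lem:ties} we only need to realise the outcome $n$ of a tie-free electorate.

Let $M$ be superadditive and let $Q$ be a clique. We show that $n(Q)\le k$. The positive shares $x_1,\dots,x_r$ in $Q$ have sum at most $1$, and we may assume $r\ge2$. Decrease them slightly, keeping each $f(x_j)$ unchanged, so that all partial sums are regular and below $1$. Then $n(Q)=\sum_jf(x_j)\le f(\sum_jx_j)\le k$. If the agenda is perfect, $n$ is realisable by (P2) and (Q1).

Let $M$ be subadditive and let $S$ be a clause. We show that $n(S)\ge k$. The positive shares in $S$ have sum at least $1$, and we may assume that each is below $1$. Increase them slightly, keeping their seats unchanged, so that no partial sum is a threshold or equals $1$. Let $\sigma$ be the last partial sum below $1$, and let $x>1-\sigma$ be the next share. Then $n(S)\ge f(\sigma)+f(x)\ge f(\sigma)+f(1-\sigma)=k$. If the agenda is Mengerian, $n$ is realisable by Lemma~\ref{lem:menger}.

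Let $M$ be arbitrary and the agenda implicational, and let $m_i$ be the number of ``yes'' seats on attribute $i$. If yes on $i$ implies yes on $j$, then $m_i\le m_j$ by monotonicity. Let the $r$-th member say yes on $i$ exactly when $r\le m_i$. These members obey all constraints and realise $n$.

\medskip\noindent\emph{Necessity.} Let $T$ be $M$-safe for all $k\ge2$. We first observe that
\begin{equation}\label{eq:idp}
\text{for every $k\ge1$, every seat vector $n\in kP^+$ is realisable.}
\end{equation}
Indeed, $n/k$ dominates a point of $P$, and equals it because both have sum $1$ on each domain. For $k\ge2$, exactness makes $n$ the only outcome for the target $n/k$. For $k=1$, $n$ is a $0/1$ point of $P$ and so belongs to $T$.

Suppose that $M$ is not superadditive. An inequality $x(S)\ge1$ is valid for $P^+$ only if $S$ is a clause. So by Lemma~\ref{lem:facets}, a seat vector that gives every clause at least $k$ seats lies in $kP^+$. By \eqref{eq:idp} and Lemma~\ref{lem:menger}, $T$ is Mengerian.

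Suppose that $M$ is not subadditive. If $x(S)\ge|S|-1$ is valid for $P^+$, then the set $\bar S$ of opposite values is a clique. For a seat vector, $n(S)\ge k(|S|-1)$ is equivalent to $n(\bar S)\le k$. Binary agendas satisfy (Q2), so by Lemmas~\ref{lem:clique} and~\ref{lem:facets}, the d'Hondt outcome of each electorate that is tie-free for the d'Hondt method lies in $kP^+$. By \eqref{eq:idp} and Lemma~\ref{lem:ties}, $T$ is d'Hondt-safe for all $k$. By Theorem~\ref{thm:dhondt}, it is perfect.

No method is both superadditive and subadditive, so the first two cases are proved. In the third case $T$ is both perfect and Mengerian, and we show that any such agenda is implicational. Every clause has at least two elements. Applying the Mengerian property with $w=(1,\dots,1)$ and $k=2$, we find two disjoint types in $T$. Name the values of one ``yes'' and those of the other ``no''. Every conflict is then between a yes on some $i$ and a no on some $j$, and it says that yes on $i$ implies yes on $j$. By (Q1), $T$ consists of all types obeying these constraints.

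Finally, an implicational agenda is safe for both the d'Hondt and the Adams method. So it is perfect and Mengerian by the first two cases.
\end{proof}

\section{Computing Committees on Safe Agendas}\label{sec:comp}

We return to arbitrary domains. The multi-attribute d'Hondt rule remains {\sf NP}-hard in our model: apply the reduction of~\cite[Proposition 8]{LS} to exact cover instances in which each element lies in exactly three sets~\cite{Gonzalez}, with one voter for each set. Safety removes this difficulty, and it can be tested.

\begin{theorem}\label{thm:comp}
For each agenda $T$ there is $\kappa\in\{0,1,2,\dots\}\cup\{\infty\}$ such that $T$ is d'Hondt-safe for $k$ if and only if $k\le\kappa$. Given the list of types in $T$, one can compute $\kappa$ in polynomial time. Given a list of voters and $k\le\kappa$, an optimal committee of the multi-attribute d'Hondt rule can be found in time polynomial in $k$ and the size of the input.
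\end{theorem}

\begin{proof}
By Lemma~\ref{lem:qm} and the case $k=1$ of Theorem~\ref{thm:dhondt}, $T$ is quasi-median if and only if it is closed under $\langle\cdot,\cdot,\cdot\rangle$. We test this on all triples, and set $\kappa=0$ if the test fails. Otherwise we apply (P3) to $G$ and to its complement. If $G$ has an odd hole, then $\kappa=1$. If it has none and its smallest odd antihole has $2j+1$ vertices, then $\kappa=j-1$. In the remaining case $\kappa=\infty$. This is correct by Theorem~\ref{thm:dhondt}.

Now let $k\le\kappa$. Number the voters and run the d'Hondt method on each attribute, breaking a tie in favour of the value whose first supporter has the lower number. The result $n$ is also the outcome of the tie-free electorate in which voter $\ell$ has weight $1+\varepsilon^\ell$, for a small rational $\varepsilon>0$. By the proof of Theorem~\ref{thm:dhondt}, $G_n$ is perfect and its cliques have weight at most $k$. Hence (P2) yields a committee realising $n$ in polynomial time. It is optimal by Proposition~\ref{prop:rules}.
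\end{proof}

This tie-breaking does not depend on $k$. So on a perfect agenda the resulting rule inherits, on every attribute, lower quota, non-reversal and house monotonicity (no value loses a seat when $k$ grows) from the d'Hondt method.

\section{Related Work}\label{sec:related}

Our results touch on three areas.

\subsection{Apportionment with Several Attributes}

The model, the two rules and the full supply assumption are due to Lang and Skowron~\cite{LS}. Full supply is the case of Theorems~\ref{thm:dhondt} and~\ref{thm:hamilton} in which $T$ contains all types, so that $G$ is a disjoint union of cliques. Lackner and Skowron~\cite{LaS} note that the axiomatic side of the model is still little understood. Bredereck et al.~\cite{BFILS} and Celis et al.~\cite{CHV} study the complexity of selecting committees under given quotas on attributes. Biproportional~\cite{BD} and multidimensional~\cite{CCV} apportionment also take the numbers of seats for each value as input, and then fill in a table exactly or approximately. We ask when the numbers produced by a standard method are always feasible.

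\subsection{Judgment Aggregation}

Lang and Skowron observe that for $k=1$ and binary attributes their rules become the median rule of judgment aggregation. In that case Theorem~\ref{thm:dhondt} is the known consistency of majority voting on median spaces, for which see Nehring and Puppe~\cite{NP}. We borrow the word ``safe'' from Endriss et al.~\cite{EGP}. Chingoma et al.~\cite{CGN} study proportionality under constraints for a single decision vector, where groups of voters are represented across the issues. In our setting each issue is represented across the $k$ members.

\subsection{Constraint Satisfaction and Polyhedral Combinatorics}

The operation $\langle\cdot,\cdot,\cdot\rangle$ is known as the quasi-median~\cite{BHM} and as the dual discriminator. Condition (Q2) describes the ``0/1/all'' constraints of Cooper et al.~\cite{CCJ}, and the derivation of (Q1) is the usual argument for majority operations~\cite{JCC}. Property~\eqref{eq:idp} is the integer decomposition property studied by Baum and Trotter~\cite{BT}. A binary agenda, viewed as a family of sets, is a \emph{cuboid} in the sense of Abdi et al.~\cite{ACGL}, who study idealness and packing for these families. Thus the classes themselves are classical. Our contribution is that they are the exact domains of attribute-wise apportionment, and that in the setting of Theorem~\ref{thm:tri} no other class occurs.

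\section{Discussion of the Assumptions}\label{sec:discussion}

\subsection{Voters and Supply}

The voters must be restricted to $T$. An electorate that is unanimous for a missing type cannot be represented, so with unrestricted targets only the agenda of all types is safe. Even with our restriction, (Q2) is a strong requirement for non-binary attributes. If two attributes have three values each and exactly one of the nine combinations is missing, then the Hamilton and d'Hondt methods are unsafe for every $k$.

We have also assumed $k$ candidates of each available type. Our counterexamples remain valid with fewer candidates, but our positive results use this assumption.

\subsection{Exactness and Symmetry}

Theorem~\ref{thm:tri} needs both conditions of Definition~\ref{def:method}. Giving all seats to the majority is symmetric but not exact, and it is safe on every median space, including the five projects around the lake. Rounding every ``yes'' quota down is exact but not symmetric. It is safe when the types approve at most two out of four projects, since the ``yes'' seats can be dealt cyclically. That agenda is not perfect, because it violates (Q1). It is not Mengerian either: for $k=3$, giving two ``yes'' seats to each project satisfies all clauses and is not realisable.

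\section{Conclusion}\label{sec:conclusion}

We have determined how far full supply can be weakened when voters and candidates share an agenda and each available type has $k$ candidates. For the d'Hondt and Hamilton methods the answer covers each committee size and all finite domains. For binary attributes and safety at all sizes $k\ge2$, it covers all symmetric, monotone and exact methods.

Several questions remain open. We have not described the Adams-safe agendas for a fixed $k$ or for non-binary attributes. We also do not know whether the multi-attribute d'Hondt rule can be house monotone on a binary agenda that is not perfect.

\appendix
\section{Deferred Proofs}

\noindent\textbf{Proposition~\ref{prop:additive}.} \emph{No two-party method is both superadditive and subadditive. Among exact divisor methods, the d'Hondt method is the unique superadditive one and the Adams method is the unique subadditive one.}

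\begin{proof}
For $k=3$ we have $\theta_1<\theta_2=\frac12<\theta_3$. Choose positive regular $y,z$ with $y+z=\frac12$. For small $\varepsilon>0$, the triples $(\frac12+\varepsilon,y-\varepsilon,z)$ and $(\frac12-\varepsilon,y+\varepsilon,z)$ receive different totals, so these totals cannot both equal $k$. This proves the first claim.

For regular $x\in(0,1)$, the d'Hondt method has $f(x)<(k+1)x$ and the Adams method has $f(x)>(k-1)x$. Hence the former is superadditive and the latter is subadditive. For any exact divisor method and fixed $j$, we have $k\theta_j\to d_j$ as $k\to\infty$.

Suppose that $d_{a+b}>d_a+d_b$ for some $a,b\ge1$. For large $k$ there are $x>\theta_a$ and $y>\theta_b$ with $x+y<\theta_{a+b}$, such that $x$, $y$ and $x+y$ are regular. Then $f(x)+f(y)\ge a+b>f(x+y)$. So a superadditive method has $d_{a+b}\le d_a+d_b$ for all $a,b\ge1$. This gives $ma-1\le d_{ma}\le md_a$ for all $m$, and thus $d_a=a$.

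Suppose that $d_{a+b+1}<d_{a+1}+d_{b+1}$ for some $a,b\ge0$. Both terms on the right are then positive, as the divisors are nondecreasing. For large $k$ there are positive $x<\theta_{a+1}$ and $y<\theta_{b+1}$ with $\theta_{a+b+1}<x+y<1$, such that $x$, $y$ and $x+y$ are regular. Then $f(x)+f(y)\le a+b<f(x+y)$. So a subadditive method has $md_{a+1}\le d_{ma+1}\le ma+1$ for all $m$, and thus $d_{a+1}=a$.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:ties}.} \emph{If the outcome of every tie-free electorate is realisable, then the agenda is safe.}

\begin{proof}
Let $\mu$ be an electorate, and consider the distributions on $T$ with the same support as $\mu$. They all give positive shares to the same values. A tie requires two values $u,v$ of one attribute with positive shares, and one of finitely many affine equations. These equations are $\pi_u/a=\pi_v/b$ with $1\le a,b\le k$ for the d'Hondt method, $k\pi_u-k\pi_v=a$ with $|a|\le k$ for the Hamilton method, and $\pi_u=\theta_j$ for a two-party method. None holds identically, since we can move weight from a type containing $u$ to a type containing $v$.

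Hence $\mu$ is a limit of tie-free electorates with the same support. Along a subsequence they have the same outcome $n$, which is realisable. For a fixed support, the condition that $n$ be an outcome is preserved under limits: it says that $n$ optimises an objective that is continuous in $\pi$, or that certain weak inequalities hold. So $n$ is an outcome for $\mu$.
\end{proof}

\noindent\textbf{Lemma~\ref{lem:menger}.} \emph{A binary agenda is Mengerian if and only if, for all $k\ge1$, every seat vector with $n(S)\ge k$ for all clauses $S$ is realisable.}

\begin{proof}
If the sum of a committee is at most a seat vector $n$, then it equals $n$. This gives one direction.

For the other, let $w\in\Z_{\ge0}^V$ satisfy $w(S)\ge k$ for all clauses $S$. We may assume that $w$ is minimal with this property, and it suffices to show that $w$ is then a seat vector. By minimality, all its entries are at most $k$. Each domain $\{v,\bar v\}$ is a clause, so $w_v+w_{\bar v}\ge k$.

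Suppose that $w_v+w_{\bar v}>k$. Then both entries are positive. By minimality there are clauses $S\ni v$ and $S'\ni\bar v$ of weight exactly $k$. A type of $T$ without $v$ meets $S\setminus\{v\}$, and a type of $T$ with $v$ meets $S'\setminus\{\bar v\}$. So the union of these two sets is a clause. Its weight is at most $2k-w_v-w_{\bar v}<k$, a contradiction.
\end{proof}

\end{document}
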